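\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The exact stepsize range of relaxed proximal gradient descent, and
convergent Plug-and-Play for every regularization parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The exact stepsize range of relaxed proximal gradient descent}
\institute{}
\maketitle

\begin{abstract}
This paper determines the stepsizes for which $\alpha$PGD, the relaxed proximal
gradient descent of Hurault, Chambolle, Leclaire and Papadakis, converges on the
sum of a smooth convex function and a weakly convex one. We give an explicit
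threshold. Below it, cluster points are stationary, and the whole sequence
converges under the Kurdyka--\L ojasiewicz property, a point that was left open.
Above it, the algorithm can cycle. In Plug-and-Play restoration, where a proximal
denoiser fixes the stepsize, it follows that no tuning of $\alpha$PGD handles a
large regularization parameter $\lambda$ under weak convexity alone. We remove
this obstruction by averaging the input of the denoiser. The modified scheme
still uses one gradient and one denoiser call per iteration. It converges for
every $\lambda$, with a complexity bound whose leading factor is $\sqrt\lambda$.
\end{abstract}

\section{Introduction}

Many image restoration methods solve a problem of the form
\begin{equation}\label{eq:pb}
\min_{x\in\R^n}F(x):=\lambda f(x)+\phi(x),
\end{equation}
in which $f$ measures the fit to the data, $\phi$ is a regularizer and
$\lambda>0$. Throughout the paper we make the following assumption.

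\medskip\noindent\textbf{(H)} \emph{The function $f:\R^n\to\R$ is convex with
$L_f$-Lipschitz gradient, $L_f>0$. The function $\phi$ is proper, lower
semicontinuous (lsc) and $M$-weakly convex, i.e.\ $\phi+\frac M2\norm{\cdot}^2$
is convex, with $M\ge0$. The function $F$ is bounded from below.}

\subsection{Proximal algorithms}

Proximal Gradient Descent (PGD) with stepsize $\tau$ converges on
\eqref{eq:pb} when $\tau<\max\big(\frac2{\lambda L_f+M},\frac1{\lambda L_f}\big)$
\cite[Theorem 1]{HCLP24}. To allow larger products $\tau\lambda L_f$, Hurault et
al.~\cite{HCLP23} study a constant-parameter form of the accelerated scheme
of~\cite{AT,Tseng}, which they name $\alpha$PGD:
\begin{equation}\label{eq:apgd}
\left\{\begin{aligned}
q_{k+1}&=(1-\alpha)y_k+\alpha x_k,\\
x_{k+1}&\in\prox_{\tau\phi}\big(x_k-\tau\lambda\nabla f(q_{k+1})\big),\\
y_{k+1}&=(1-\alpha)y_k+\alpha x_{k+1}.
\end{aligned}\right.
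\end{equation}
Their main result \cite[Theorem 2]{HCLP23} assumes that $f$ and $\phi$ are each
bounded from below, that $0<\alpha<1$, and that
\begin{equation}\label{eq:old}
\tau<\min\Big(\frac1{\alpha\lambda L_f},\frac\alpha M\Big).
\end{equation}
It gives a decreasing energy, a vanishing residual, and stationarity of the
cluster points of $(y_k)$. Their proof also allows $\alpha/M$ to be replaced by
$2\alpha/(\alpha^3\lambda L_f+(2-\alpha)M)$. Convergence of the whole sequence
under the Kurdyka--\L ojasiewicz (KL) property is left as future work
in~\cite{HCLP23}. The same difficulty is reported for a related scheme
in~\cite{TCP}. To our knowledge, neither this question nor the true stepsize
range of \eqref{eq:apgd} has been settled.

\subsection{Plug-and-Play algorithms}

Plug-and-Play (PnP) methods~\cite{VBW} use a denoiser in place of the proximal
operator. The denoiser of~\cite{HLP22} equals $\prox_\phi$ for a weakly convex
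$\phi$, but gives no direct access to $\prox_{\tau\phi}$ for other values of
$\tau$. One must take $\tau=1$, and \eqref{eq:old} then requires
$\lambda L_fM<1$. This excludes the large values of $\lambda$ suited to low
noise, unless $M$ is reduced by weakening the denoiser, which changes $\phi$.

Three later methods accept every $\lambda$. The Douglas--Rachford scheme
of~\cite{HCLP24} needs $\prox_{\lambda f}$ and a further constraint on the
denoiser. PnP-IPA~\cite{PBP} converges under the KL property and allows nonconvex
$f$, but each iteration contains an inner loop of denoiser calls and a line
search. The closest to our setting is the relaxed Chambolle--Pock method of
Tapia-Riera et al.~\cite{TCP}, which calls the denoiser once per iteration. Its
relaxation parameter must be $\mathcal O(1/\lambda)$, and with relaxation its
guarantee concerns cluster points only.

\subsection{Contributions and outline}

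Section~\ref{sec:tools} recalls the proximal denoiser and gives a convergence
criterion used for both of our algorithms.

In Section~\ref{sec:apgd}, we replace \eqref{eq:old} by the exact threshold
$\tau^*$. Theorem~\ref{thm:main} proves convergence for $\tau<\tau^*$, including
convergence of the whole sequence under the KL property.
Theorem~\ref{thm:sharp} produces a cycle for every $\tau>\tau^*$. For $\tau=1$,
we obtain a larger range of $\lambda$ (Corollary~\ref{cor:pnp}), and we show that
no $\alpha$ covers the case $\lambda L_fM\ge3/2$ (Corollary~\ref{cor:barrier}).

In Section~\ref{sec:avg}, we modify one step of $\alpha$PGD.
Theorem~\ref{thm:avg} shows that the new scheme converges for every $\lambda$ and
every $M<1$, using only $\nabla f$ and $\prox_\phi$. Compared with~\cite{TCP},
the relaxation parameter is of order $\lambda^{-1/2}$ instead of $\lambda^{-1}$,
and the whole sequence converges under the KL property.

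\section{Proximal Denoiser and Useful Properties}\label{sec:tools}

\subsection{Proximal denoiser}

Our PnP corollaries rest on the following known fact.

\begin{proposition}[{\cite[Proposition 1]{HCLP23}, \cite[Proposition 5]{HCLP24}}]
\label{prop:den}
Let $g_\sigma:\R^n\to\R$ be $\mathcal C^2$ with $L_g$-Lipschitz gradient,
$0<L_g<1$. Then $D_\sigma:=\id-\nabla g_\sigma$ equals $\prox_{\phi_\sigma}$ for
a proper lsc function $\phi_\sigma$ which is $\frac{L_g}{1+L_g}$-weakly convex.
Moreover, $\phi_\sigma-g_\sigma$ is bounded from below.
\end{proposition}

We write $F_{\lambda,\sigma}=\lambda f+\phi_\sigma$. If $f$ is as in (H) and
$f,g_\sigma$ are bounded from below, then (H) holds with
$M=L_g/(1+L_g)<1/2$. If in addition $g_\sigma$ is coercive, so is
$F_{\lambda,\sigma}$.

\subsection{Useful inequalities}

We denote by $\partial$ the limiting subdifferential, so that
$\partial F=\lambda\nabla f+\partial\phi$. A point $x$ is stationary if
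$0\in\partial F(x)$. For $t\in[0,1]$ and $s\in\partial\phi(y)$, weak convexity
gives
\begin{align}
\phi(tx+(1-t)y)&\le t\phi(x)+(1-t)\phi(y)+\tfrac M2t(1-t)\norm{x-y}^2,
\label{eq:wc1}\\
\phi(x)&\ge\phi(y)+\ip s{x-y}-\tfrac M2\norm{x-y}^2.\label{eq:wc2}
\end{align}
Both inequalities also hold for $F$, which is $M$-weakly convex. The descent
lemma and the convexity of $f$, both applied at a point $q$, give
\begin{equation}\label{eq:3pt}
f(z)-f(z')\le\ip{\nabla f(q)}{z-z'}+\tfrac{L_f}2\norm{z-q}^2.
\end{equation}

\subsection{A convergence criterion}

The function $F$ has the KL property at $\bar x$ if there are $\epsilon,\eta>0$
and a continuous concave $\chi:[0,\eta)\to\R_+$, of class $\mathcal C^1$ on
$(0,\eta)$ with $\chi(0)=0$ and $\chi'>0$, such that
\[
\chi'\big(F(x)-F(\bar x)\big)\dist(0,\partial F(x))\ge1
\]
whenever $\norm{x-\bar x}<\epsilon$ and $0<F(x)-F(\bar x)<\eta$. Proper lsc
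semi-algebraic functions have this property~\cite{ABS}.

The next lemma is a variant of the argument of~\cite{ABS}; related perturbed
versions appear in~\cite{CT,XLP}. It asks for no subgradient of the energy $V_k$.

\begin{lemma}[Proof in Appendix~\ref{app:kl}]\label{lem:kl}
Assume (H). Let $p_k\in\dom F$, and let $(V_k)$ be a real sequence bounded from
below. Suppose that, for some $C>0$ and all large $k$,
\begin{equation}\label{eq:crit}
|V_k-F(p_k)|+\dist(0,\partial F(p_k))^2+\norm{p_{k+1}-p_k}^2\le C(V_k-V_{k+1}).
\end{equation}
Then $(F(p_k))$ converges and the cluster points of $(p_k)$ are stationary. If
$F$ has the KL property at one of them, then the series
$\sum_k\sqrt{V_k-V_{k+1}}$ converges, and $(p_k)$ tends to that point with finite
length.
\end{lemma}

\section{PnP Relaxed Proximal Gradient Descent (PnP-$\alpha$PGD)}\label{sec:apgd}

\subsection{Exact stepsize range of $\alpha$PGD}

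For $\alpha\in(0,1]$, set $c=\frac1\alpha-1+\alpha\ge1$. For $L>0$ and $M\ge0$,
define
\begin{equation}\label{eq:Lambda}
\Lambda_\alpha(L,M)=\max\Big(\frac{\alpha(3-2\alpha)}{2-\alpha}\,L,\;
2c\bar M-\frac{\bar M^2}L\Big),\qquad\bar M=\min(M,L).
\end{equation}
The threshold is the PGD bound with $\lambda L_f$ replaced by this constant:
\begin{equation}\label{eq:taustar}
\tau^*=\max\Big(\frac2{\Lambda+M},\frac1\Lambda\Big),
\qquad\Lambda=\Lambda_\alpha(\lambda L_f,M).
\end{equation}

\begin{theorem}[Convergence of $\alpha$PGD]\label{thm:main}
Assume (H). Let $\alpha\in(0,1]$, $0<\tau<\tau^*$, $x_0\in\R^n$ and
$y_0\in\dom\phi$. Every sequence satisfying \eqref{eq:apgd} has the following
properties.
\begin{itemize}
\item[(i)] $(F(x_k))$ and $(F(y_k))$ converge to the same limit.
\item[(ii)] The quantity
$\norm{y_{k+1}-y_k}+\norm{x_k-y_k}+\dist(0,\partial F(x_k))$ is square-summable
over $k\ge1$. In particular, its minimum over $1\le k\le K$ is $o(1/\sqrt K)$.
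\item[(iii)] $(x_k)$ and $(y_k)$ have the same cluster points, and these are
stationary for $F$.
\item[(iv)] If $F$ has the KL property at one of these cluster points, then
$(x_k)$ and $(y_k)$ converge to it with finite length.
\end{itemize}
\end{theorem}

\begin{theorem}[Cycles of $\alpha$PGD]\label{thm:sharp}
Let $\alpha\in(0,1]$, $\lambda,L_f>0$, $M\ge0$ and $\tau>\tau^*$. There are
semi-algebraic functions $f,\phi:\R^2\to\R$ satisfying (H), and an
initialization, for which the sequence $(y_k)$ in \eqref{eq:apgd} is periodic and
not constant. Both functions are bounded from below, $\phi$ is coercive, and
$\prox_{\tau\phi}$ is single-valued.
\end{theorem}

The proofs are in Appendices~\ref{app:main} and~\ref{app:sharp}. Together, the
two theorems decide every stepsize except $\tau=\tau^*$, which we do not treat.

At $\alpha=1$ we have $\Lambda=\lambda L_f$, so \eqref{eq:taustar} recovers the
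PGD bound, which \eqref{eq:old} does not. For convex $\phi$, it multiplies
\eqref{eq:old} by $\frac{2(2-\alpha)}{3-2\alpha}\in(\frac43,2]$. For $M>0$ and
$\lambda L_f\to0$, it tends to infinity while \eqref{eq:old} stays bounded. The
two terms of \eqref{eq:Lambda} come from different instabilities: the first from
an oscillation of period two, the second from slow rotations.

The analysis of~\cite{HCLP23} measures the energy at $y_k$. We measure it at an
affine combination of $y_{k-1},x_{k-1},x_k,x_{k+1}$, whose weights depend on the
parameters and may be negative. In the language of control theory, this is a
choice of Zames--Falb multiplier~\cite{ZF,LRP}, and we check the decrease in the
frequency domain. The cycles of Theorem~\ref{thm:sharp} run over roots of unity,
an idea used by Goujaud et al.~\cite{GTD} for the heavy-ball method.

\subsection{Prox-PnP-$\alpha$PGD algorithm}

Prox-PnP-$\alpha$PGD is \eqref{eq:apgd} with $\tau=1$ and
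$\prox_{\phi_\sigma}=D_\sigma$.

\begin{corollary}[Convergence of Prox-PnP-$\alpha$PGD]\label{cor:pnp}
Let $f$ be as in (H) and $g_\sigma$ as in Proposition~\ref{prop:den}, both
bounded from below. Let $M=L_g/(1+L_g)$ and $y_0\in\dom\phi_\sigma$. If
$\Lambda_\alpha(\lambda L_f,M)+M<2$, then properties (i)--(iv) of
Theorem~\ref{thm:main} hold for $F_{\lambda,\sigma}$. This is the case for
$\alpha=M$ as soon as
\begin{equation}\label{eq:newlambda}
\lambda L_fM<\frac{(2-M)^2}{3-2M}.
\end{equation}
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:main} with $\tau=1$. Let $\alpha=M<1/2$. The
second term of \eqref{eq:Lambda} is at most $2cM=2-2M+2M^2<2-M$. The first is
smaller than $2-M$ exactly when \eqref{eq:newlambda} holds.\qed
\end{proof}

The right-hand side of \eqref{eq:newlambda} lies between $9/8$ and $4/3$, against
$1$ in~\cite{HCLP23}. An argument based only on (H) cannot go much further.

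\begin{corollary}[Limit of $\alpha$PGD at unit stepsize]\label{cor:barrier}
If $0<M<1$ and $\lambda L_fM\ge3/2$, then $\tau^*<1$ for every
$\alpha\in(0,1]$.
\end{corollary}

\begin{proof}
Here $L=\lambda L_f>M$. Suppose that $\tau^*\ge1$, so that $\Lambda+M\le2$. The
second term of \eqref{eq:Lambda} gives $M\le1/c\le1$, hence
$M(2-M)\le(2c-1)/c^2$. The first term then gives
\[
LM\le\frac{(2-\alpha)M(2-M)}{\alpha(3-2\alpha)}
\le\frac{(2-\alpha)(2-3\alpha+2\alpha^2)}{(3-2\alpha)(1-\alpha+\alpha^2)^2}.
\]
In the last fraction, three times the denominator minus twice the numerator is
\[
(1-4\alpha+3\alpha^2)^2+\alpha^2(3-8\alpha+6\alpha^2)+6\alpha^4(1-\alpha)>0.
\]
Thus $LM<3/2$, a contradiction.\qed
\end{proof}

\section{PnP Averaged Proximal Gradient Descent}\label{sec:avg}

\subsection{Averaged $\alpha$PGD algorithm}

To reach every $\lambda$, we average the input of the proximal operator as well
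as its output. Starting from any $u_0\in\R^n$ and $x_0=y_0=\prox_\phi(u_0)$, we
iterate
\begin{equation}\label{eq:avg}
\left\{\begin{aligned}
q_{k+1}&=(1-\alpha)y_k+\alpha x_k,\\
u_{k+1}&=(1-\alpha)u_k+\alpha\big(y_k-\lambda\nabla f(q_{k+1})\big),\\
x_{k+1}&=\prox_\phi(u_{k+1}),\\
y_{k+1}&=(1-\alpha)y_k+\alpha x_{k+1}.
\end{aligned}\right.
\end{equation}
The input of the proximal operator is also averaged in normal-map
methods~\cite{MQ}, and the convexity of $\phi+\frac12\norm\cdot^2$ is also
exploited in~\cite{PBP}. Our analysis adapts Nesterov's estimate
sequences~\cite{Nes} to a proximal subproblem whose center moves at each
iteration.

For $M<1$, we measure stationarity by $\mathcal G(y)=\norm{y-\prox_F(y)}$, the
norm of the gradient of the Moreau envelope, as in~\cite{DD}. Thus $y$ is at
distance $\mathcal G(y)$ from a point where $F$ has a subgradient of norm
$\mathcal G(y)$.

\begin{theorem}[Convergence of averaged $\alpha$PGD]\label{thm:avg}
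Assume (H) with $M<1$. Let $\lambda>0$ be arbitrary and let $\alpha\in(0,1)$
satisfy
\begin{equation}\label{eq:avgcond}
\alpha^2\lambda L_f\le(1-\alpha)(1-M).
\end{equation}
Set $R_0=\norm{u_0-x_0+\lambda\nabla f(x_0)}$. The iterates \eqref{eq:avg} have
the following properties.
\begin{itemize}
\item[(i)] $(F(y_k))$ converges, and $F(y_k)\le F(y_0)$ for all $k$.
\item[(ii)] For every $K\ge1$,
\[
\min_{K\le k<2K}\mathcal G(y_k)^2\le
\frac{6\,(F(y_0)-\inf F)}{(1-M)^3\,\alpha K}
+\frac{3R_0^2}{(1-M)^2}\,e^{-\alpha K/2}.
\]
\item[(iii)] $(x_k)$ and $(y_k)$ have the same cluster points, and these are
stationary for $F$.
\item[(iv)] If $F$ has the KL property at one of these cluster points, then
$(x_k)$ and $(y_k)$ converge to it with finite length.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:avg}.

\subsection{Averaged Prox-PnP-$\alpha$PGD algorithm}

We now take $x_k=D_\sigma(u_k)$ in \eqref{eq:avg}.

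\begin{corollary}[Convergent PnP for every $\lambda$]\label{cor:avg}
Let $f$ and $g_\sigma$ be as in Corollary~\ref{cor:pnp}. For any $\lambda>0$,
choose $\alpha=1/(1+\sqrt{2\lambda L_f})$. Then properties (i)--(iv) of
Theorem~\ref{thm:avg} hold for $F=F_{\lambda,\sigma}$, and an iterate with
$\mathcal G(y_k)\le\varepsilon$ occurs within
\[
\mathcal O\Big(\big(1+\sqrt{\lambda L_f}\big)
\Big(\frac{F(y_0)-\inf F}{\varepsilon^2}
+\log\Big(2+\frac{R_0}\varepsilon\Big)\Big)\Big)
\]
calls to $\nabla f$ and $D_\sigma$. The implied constant is absolute. If
$g_\sigma$ is coercive and $F$ has the KL property at its stationary points, then
$(y_k)$ converges to one of them.
\end{corollary}

\begin{proof}
With $s=\sqrt{2\lambda L_f}$ we have $\alpha s=1-\alpha$. Hence
$\alpha^2\lambda L_f=(1-\alpha)^2/2$, and \eqref{eq:avgcond} holds because
$M<1/2$. The count follows from (ii). If $g_\sigma$ is coercive, $(y_k)$ is
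bounded by (i), so (iii) and (iv) apply.\qed
\end{proof}

The choice of $\alpha$ does not involve $L_g$, and the denoiser is left
unchanged. The square-root dependence on $\lambda L_f$ is the one attained by
accelerated proximal point methods such as~\cite{Kong}, which are free to choose
the stepsize of the proximal operator.

\section{Conclusion}

The threshold \eqref{eq:taustar} separates convergence of $\alpha$PGD from
possible cycling, and below it the KL property gives convergence of the whole
sequence. At unit stepsize, a bound on $\lambda L_fM$ is therefore inherent to
$\alpha$PGD on weakly convex problems. Averaging the input of the denoiser
removes this bound at the cost of storing one more vector. These results are
theoretical, and we have not evaluated \eqref{eq:avg} on restoration benchmarks.

\appendix

\section{Proof of Lemma~\ref{lem:kl} (Convergence criterion)}\label{app:kl}

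We consider only large $k$. By \eqref{eq:crit}, $\Delta_k:=V_k-V_{k+1}\ge0$.
Hence $V_k$ decreases to a finite limit $V_\infty$, and $\Delta_k\to0$. It
follows that $F(p_k)\to V_\infty$ and $\dist(0,\partial F(p_k))\to0$.

Let $\bar p$ be a cluster point. Lower semicontinuity gives
$F(\bar p)\le V_\infty$. Passing to the limit in \eqref{eq:wc2}, written for $F$
at $p_k$, gives $F(x)\ge V_\infty-\frac M2\norm{x-\bar p}^2$ for all $x$. So
$F(\bar p)=V_\infty$ and $0\in\partial F(\bar p)$.

Now let $\epsilon,\eta,\chi$ come from the KL property at $\bar p$. Set
\[
\rho_k=V_k-V_\infty,\qquad\Theta(t)=2\sqrt C\big(\sqrt{2t}+\chi(t/2)\big).
\]
For large $k$, both $\rho_k$ and $F(p_k)-F(\bar p)$ are smaller than $\eta$. We
claim that
\begin{equation}\label{eq:klstep}
\norm{p_k-\bar p}<\epsilon\quad\Longrightarrow\quad
\sqrt{\Delta_k}\le\Theta(\rho_k)-\Theta(\rho_{k+1}).
\end{equation}
We may assume $\Delta_k>0$, so that $\rho_k>0$. If $2C\Delta_k\ge\rho_k$, then
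\[
\sqrt{\Delta_k}\le\sqrt{2C}\,\frac{\Delta_k}{\sqrt{\rho_k}}
\le2\sqrt{2C}\big(\sqrt{\rho_k}-\sqrt{\rho_{k+1}}\big).
\]
Otherwise $F(p_k)-F(\bar p)\ge\rho_k-C\Delta_k>\rho_k/2$. As $\chi'$ is
nonincreasing, the KL inequality gives $\chi'(\rho_k/2)\sqrt{C\Delta_k}\ge1$. By
concavity,
\[
\sqrt{\Delta_k}\le\sqrt C\,\chi'(\rho_k/2)\Delta_k
\le2\sqrt C\big(\chi(\rho_k/2)-\chi(\rho_{k+1}/2)\big).
\]
This proves \eqref{eq:klstep}.

Choose a large $k_0$ with
$\norm{p_{k_0}-\bar p}+\sqrt C\,\Theta(\rho_{k_0})<\epsilon$. Since
$\norm{p_{k+1}-p_k}\le\sqrt{C\Delta_k}$, induction with \eqref{eq:klstep} shows
that $\norm{p_k-\bar p}<\epsilon$ for all $k\ge k_0$. Therefore
$\sum_{k\ge k_0}\sqrt{\Delta_k}\le\Theta(\rho_{k_0})$. The sequence $(p_k)$ has
finite length, and its limit is $\bar p$.\qed

\section{Proof of Theorem~\ref{thm:main} (Convergence of $\alpha$PGD)}
\label{app:main}

\subsection{Normalization and quadratic forms}\label{app:norm}

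Replacing $(f,\phi)$ by $(\tau\lambda f,\tau\phi)$, we may take $\tau=\lambda=1$.
The two constants become $L=\tau\lambda L_f$ and $\mu=\tau M$. Set
$m=\min(\mu,1)$ and $\beta=1-\alpha$. Since $\Lambda_\alpha$ is positively
homogeneous, the condition $\tau<\tau^*$ reads
\begin{equation}\label{eq:cond}
\Lambda_\alpha(L,\mu)+m<2.
\end{equation}
The set $\dom\phi$ is convex, so it contains $x_k$ and $y_k$ for $k\ge1$. Put
$d_k=x_k-y_{k-1}$ and $v_k=x_k-x_{k-1}$. For $k\ge2$,
\begin{equation}\label{eq:lin}
\begin{gathered}
y_k-y_{k-1}=\alpha d_k,\qquad x_k-y_k=\beta d_k,\\
v_k=d_k-\beta d_{k-1},\qquad y_k-q_k=\alpha v_k.
\end{gathered}
\end{equation}
The proximal step gives $s_k:=-v_k-\nabla f(q_k)\in\partial\phi(x_k)$. From now
on $k\ge4$.

We will meet expressions
$Q_k=\sum_{i,j=0}^4S_{ij}\ip{d_{k+1-i}}{d_{k+1-j}}$, where $S$ is a fixed real
symmetric matrix. The \emph{symbol} of such a form is
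$\hat Q(\zeta)=\sum_{i,j}S_{ij}\zeta^{i-j}$, for $|\zeta|=1$. The next lemma is
classical.

\begin{lemma}\label{lem:fr}
If $\hat Q>0$ on the unit circle, there are $\varepsilon>0$ and real numbers
$J_{ij}$ such that $J_k:=\sum_{i,j=0}^3J_{ij}\ip{d_{k+1-i}}{d_{k+1-j}}$ satisfies,
for every sequence $(d_k)$,
\[
Q_k\ge\varepsilon\sum_{i=0}^4\norm{d_{k+1-i}}^2+J_k-J_{k-1}.
\]
\end{lemma}

\begin{proof}
Take $5\varepsilon=\min\hat Q$. By the Fej\'er--Riesz theorem
\cite[Section 1.2]{Sz}, the nonnegative cosine polynomial $\hat Q-5\varepsilon$
equals $|\sum_{i=0}^4\pi_i\zeta^i|^2$ for some $\pi\in\R^5$. The matrix
$S'=S-\varepsilon I-\pi\pi^T$ has zero symbol, so each of its diagonals sums to
zero. Set $J_{ij}=\sum_{l\ge0}S'_{i-l,j-l}$, entries with a negative index being
zero. Then $J_{ij}=0$ if $i=4$ or $j=4$, and $S'_{ij}=J_{ij}-J_{i-1,j-1}$. So the
form of $S'$ is $J_k-J_{k-1}$, while that of $\pi\pi^T$ is nonnegative.\qed
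\end{proof}

In the next two subsections we construct an energy $W_k$ and a form $Q_k$ with
\begin{equation}\label{eq:WQ}
W_k-W_{k-1}\le-Q_k,\qquad\hat Q>0\ \text{on the unit circle}.
\end{equation}

\subsection{The energy when $L<\mu$}

Take $W_k=F(x_k)$. We have
$\phi(x_k)-\phi(x_{k-1})\le\ip{s_k}{v_k}+\frac m2\norm{v_k}^2$. If $m=\mu$, this
is \eqref{eq:wc2}. If $m=1$, it holds because $x_k$ minimizes
$\phi+\frac12\norm{\cdot-x_k-s_k}^2$. Apply the descent lemma to $f$ at
$x_{k-1}$, and note that $x_{k-1}-q_k=\beta^2d_{k-1}$. We get
\[
W_k-W_{k-1}\le-\Big(1-\frac{m+L}2\Big)\norm{v_k}^2
+L\beta^2\norm{d_{k-1}}\norm{v_k}.
\]
Use $2\norm{d_{k-1}}\norm{v_k}\le\alpha\norm{d_{k-1}}^2+\norm{v_k}^2/\alpha$ and
$2c-1=1+2\beta^2/\alpha$. Then $W_k-W_{k-1}\le-Q_k$ with
\[
Q_k=\frac{2-m-(2c-1)L}2\norm{v_k}^2
+\frac{L\beta^2}{2\alpha}\big(\norm{v_k}^2-\alpha^2\norm{d_{k-1}}^2\big).
\]
The first coefficient is positive by \eqref{eq:cond}. The symbol of
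$\norm{v_k}^2$ is $|1-\beta\zeta|^2\ge\alpha^2$, and that of $\norm{d_{k-1}}^2$
is $1$. This proves \eqref{eq:WQ}. For later use, set $\kappa=0$ in this case.

\subsection{The energy when $\mu\le L$}

Here $\Lambda_\alpha(L,\mu)\ge\mu$, so \eqref{eq:cond} forces $m=\mu<1$. Put
$r=1-m$ and $\ell=\alpha L$. Condition \eqref{eq:cond} consists of the two
inequalities
\begin{equation}\label{eq:two}
m+2cm-\frac{m^2}L<2,\qquad\ell(1+2\beta)<(2-m)(1+\beta).
\end{equation}
Choose $a,b,h\ge0$ as follows:
\[
\begin{array}{l|c|c|c}
&a&b&h\\\hline
\text{Case 1: }\ell\ge1&0&\ (\ell-1)/L\ &r/L\\
\text{Case 2: }m\le\ell<1\ &0&0&\ (\ell-m)/L\\
\text{Case 3: }\ell<m&\ \alpha(m-\ell)/(\beta L)\ &0&0
\end{array}
\]
In Case 3 we have $\alpha L<m\le L$, so $\beta>0$ and $a\le\alpha$. In all cases,
\begin{equation}\label{eq:zf}
\alpha^2+h-2b\ge0.
\end{equation}
Only Case 1 needs checking. There $L(\alpha^2+h-2b)=3-m-(1+\beta)\ell$, and
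\eqref{eq:two} gives
$(1+\beta)\ell<(2-m)\frac{(1+\beta)^2}{1+2\beta}\le\frac43(2-m)\le3-m$.

Let $\psi=\phi+\frac m2\norm\cdot^2$, which is convex, and let
$\kappa=(1-a)\beta\in[0,\beta]$. Define
\begin{align*}
z_k&=\kappa y_{k-1}+bx_{k-1}+(1-\kappa-b+h)x_k-hx_{k+1}\\
&=y_k+a\beta d_k-bv_k-hv_{k+1},\\
\Psi_k&=\kappa\psi(y_{k-1})+b\psi(x_{k-1})+(1-\kappa-b+h)\psi(x_k)-h\psi(x_{k+1}),\\
W_k&=f(z_k)-\tfrac m2\norm{z_k}^2+\Psi_k.
\end{align*}

\paragraph{Variation of the energy.}
The function $B(p)=\psi(p)-\psi(x_k)-\ip{s_k+mx_k}{p-x_k}$ is convex,
nonnegative, and zero at $x_k$. The weights defining $z_k$ sum to one, so
\begin{align*}
&\Psi_k-\Psi_{k-1}-\ip{s_k+mx_k}{z_k-z_{k-1}}\\
&\quad=\kappa\big(B(y_{k-1})-B(y_{k-2})\big)-(1-\kappa-2b+h)B(x_{k-1})\\
&\qquad-bB(x_{k-2})-hB(x_{k+1})\\
&\quad\le-\big(1-\kappa(1+\alpha)-2b+h\big)B(x_{k-1})\le0.
\end{align*}
The first inequality uses $B(y_{k-1})\le\beta B(y_{k-2})+\alpha B(x_{k-1})$. The
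second uses $\kappa(1+\alpha)\le1-\alpha^2$ and \eqref{eq:zf}. Now add
\eqref{eq:3pt} with $(z,z',q)=(z_k,z_{k-1},q_k)$, and recall that
$s_k+\nabla f(q_k)=-v_k$. We obtain $W_k-W_{k-1}\le-Q_k$ with
\[
Q_k=\Big\langle v_k-m\Big(x_k-\frac{z_k+z_{k-1}}2\Big),\,z_k-z_{k-1}\Big\rangle
-\frac L2\norm{z_k-q_k}^2.
\]
By \eqref{eq:lin}, this is a quadratic form in $d_{k+1},\dots,d_{k-2}$.

\paragraph{Computation of the symbol.}
Identify $\R^2$ with $\mathbb C$, so that $\ip p{p'}=\re(p\overline{p'})$. Let
$|\zeta|=1$, $\zeta\ne1$. Then $\hat Q(\zeta)$ is the value of $Q_0$ on any
sequences that obey the linear relations \eqref{eq:lin} with $d_k=\zeta^{-k}$. We
take $(x_k,y_k,v_k,q_k,z_k)=\zeta^{-k}(x,y,v,q,z)$, where
\[
v=1-\beta\zeta,\qquad x=\frac v{1-\zeta},\qquad y=\frac\alpha{1-\zeta},
\qquad q=y-\alpha v,
\]
and $z-q=(\alpha-b-h\bar\zeta)v+a\beta$. Since $|z_0|=|z_{-1}|$, the midpoint
term in $Q_0$ vanishes. Hence $\hat Q=\ip Nz-\frac L2|z-q|^2$, where
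\[
N=(1-\bar\zeta)(v-mx)=(1-r\bar\zeta)v=1+r\beta-\beta\zeta-r\bar\zeta.
\]
Completing the square gives $2L\hat Q=P-|E|^2$, with $P=2L\ip Nq+|N|^2$ and
\[
E=L(z-q)-N=\big(\ell-1-Lb+(r-Lh)\bar\zeta\big)v+La\beta.
\]
Let $t=|1-\zeta|^2\in(0,4]$. We have
\[
|v|^2=\alpha^2+\beta t,\qquad|1-r\bar\zeta|^2=m^2+rt,
\qquad2\re(1-r\bar\zeta)=2m+rt.
\]
The real parts of $\frac1{1-\bar\zeta}$, $\frac{\zeta}{1-\bar\zeta}$ and
$\frac{\bar\zeta}{1-\bar\zeta}$ are $\frac12$, $\frac{3-t}2$ and $-\frac12$. This
gives $2\ip Ny=\alpha(2\alpha-m(1+\beta)+\beta t)$. Writing $\nu=1-\ell$, we find
\begin{align*}
P(t)&=\ell\big(2\alpha-m(1+\beta)+\beta t\big)
+(\alpha^2+\beta t)(m^2-2\ell m+\nu rt)\\
&=P(0)+\big[\beta(\ell r^2+\nu m^2)+\alpha^2\nu r\big]t+\beta\nu r\,t^2.
\end{align*}
The values at the two endpoints are
\begin{align*}
P(0)&=\alpha^2L\big(2-m-2cm+m^2/L\big),\\
P(4)&=(2-m)(1+\beta)\big[(2-m)(1+\beta)-\ell(1+2\beta)\big].
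\end{align*}
For the second, note that $N=(2-m)(1+\beta)$ and $q=-\alpha(1+2\beta)/2$ at
$\zeta=-1$. Both values are positive by \eqref{eq:two}.

\paragraph{Positivity of the symbol.}
In Case 1, $E=0$ and $\nu\le0$. So $P$ is concave, and
$2L\hat Q\ge\min(P(0),P(4))$.

In Case 2, $0<\nu\le r$ and $E=-\nu(1-\bar\zeta)v$. Thus
$|E|^2=\nu^2t(\alpha^2+\beta t)$ and
\[
2L\hat Q=P(0)+\beta(\ell r^2+\nu m^2)t+\nu(r-\nu)t(\alpha^2+\beta t)\ge P(0).
\]

In Case 3, $r<\nu<1$ and
\[
E=(r\bar\zeta-\nu)(1-\beta\zeta)+\alpha(\nu-r)=(1-\zeta)(r\bar\zeta-\beta\nu).
\]
Thus $|E|^2=t\big((r-\beta\nu)^2+\beta\nu rt\big)$. Since
$\ell r^2+\nu m^2=r^2+\nu-2\nu r$, we get
\[
2L\hat Q=P(0)+\big[\alpha^2r\nu+\beta\nu-\beta^2\nu^2-\alpha r^2\big]t.
\]
The bracket is concave in $\nu$. It equals $\beta rm$ at $\nu=r$ and
$\alpha m(r+\beta)$ at $\nu=1$, so it is nonnegative. Again $2L\hat Q\ge P(0)$.

These lower bounds extend to $\zeta=1$ by continuity, which proves
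\eqref{eq:WQ}.

\subsection{From the energy to convergence}

Below, $C$ and the implied constants depend only on $\alpha,L,\mu$, and $C$ may
change from line to line. With $J_k$ from Lemma~\ref{lem:fr}, set
\[
V_k=W_k+J_k,\qquad\Delta_k=V_k-V_{k+1},
\qquad\delta_k^2=\sum_{i=0}^3\norm{d_{k+1-i}}^2.
\]
By \eqref{eq:WQ} and Lemma~\ref{lem:fr},
\begin{equation}\label{eq:dec}
\Delta_k\ge\tfrac\varepsilon2\big(\delta_k^2+\delta_{k+1}^2\big).
\end{equation}

\paragraph{Comparison of $V_k$ with $F(x_k)$.}
The vector $\nabla f(x_k)-\nabla f(q_k)-v_k$ belongs to $\partial F(x_k)$, so
\eqref{eq:lin} gives
\begin{equation}\label{eq:sub}
\dist(0,\partial F(x_k))\le C(\norm{d_k}+\norm{d_{k-1}}).
\end{equation}
Applying \eqref{eq:wc2} to $F$ at both ends of a step, we deduce that
$F(x_{k\pm1})=F(x_k)+\mathcal O(\delta_k^2)$. Let
$\gamma_k=F(y_{k-1})-F(x_k)$. Inequalities \eqref{eq:wc2} and \eqref{eq:wc1} for
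$F$ give, respectively,
\begin{equation}\label{eq:gam}
\gamma_k\ge-C\delta_k^2,\qquad\gamma_{k+1}\le\beta\gamma_k+C\delta_k^2.
\end{equation}
When $\mu\le L$, expand the smooth function $f-\frac m2\norm\cdot^2=F-\psi$ to
first order at $z_k$. The linear terms cancel in the affine combination, so
\[
W_k=\kappa F(y_{k-1})+bF(x_{k-1})+(1-\kappa-b+h)F(x_k)-hF(x_{k+1})
+\mathcal O(\delta_k^2).
\]
Hence, both for $\mu\le L$ and for $L<\mu$,
\begin{equation}\label{eq:VF}
V_k=F(x_k)+\kappa\gamma_k+\mathcal O(\delta_k^2).
\end{equation}
Subtracting the same relation at $k+1$, and using \eqref{eq:gam} and
\eqref{eq:dec}, we get $\Delta_k\ge\alpha\kappa\gamma_k-C\Delta_k$. With the lower
bound in \eqref{eq:gam}, this yields $|\kappa\gamma_k|\le C\Delta_k$. In view of
\eqref{eq:dec}, \eqref{eq:sub} and \eqref{eq:VF}, condition \eqref{eq:crit} holds
with $p_k=x_k$.

\paragraph{The energy is bounded from below.}
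This is not immediate, because $J_k$ has no sign. Fix $k$ and take a closed ball
containing $y_0,x_0,\dots,x_{k+1}$. Add its indicator function to $\phi$.
Assumption (H) is preserved, and $x_1,\dots,x_{k+1}$ are still valid iterates.
This run can be continued indefinitely, since the new proximal problems have
solutions by compactness. Denote its quantities by a tilde. Then
$\tilde V_k=V_k$.

The new run stays in the ball, so $(\tilde\delta_j)$ is bounded. By
\eqref{eq:gam} and \eqref{eq:VF}, $\tilde V_j\ge\inf F-C\tilde\delta_j^2$. Thus
$(\tilde V_j)$ is bounded from below, and \eqref{eq:dec} gives
$\tilde\delta_j\to0$. We conclude that
$V_k=\tilde V_k\ge\lim_j\tilde V_j\ge\inf F$.

\paragraph{End of the proof.}
Summing \eqref{eq:dec} gives $\sum_k\delta_k^2<\infty$, and (ii) follows from
\eqref{eq:lin} and \eqref{eq:sub}. As $\beta<1$, \eqref{eq:gam} implies
$\gamma_k\to0$. Lemma~\ref{lem:kl} now gives (i) and (iii). It also gives (iv),
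because $\norm{y_{k+1}-y_k}+\norm{x_k-y_k}\le C\sqrt{\Delta_k}$.\qed

\section{Proof of Theorem~\ref{thm:sharp} (Cycles of $\alpha$PGD)}
\label{app:sharp}

We normalize to $\tau=\lambda=1$ as in Appendix~\ref{app:norm}. The hypothesis
becomes $\Lambda_\alpha(L,\mu)+\min(\mu,1)>2$. We first choose $m\in[0,\mu]$ with
\begin{equation}\label{eq:viol}
m<1,\qquad\Lambda_\alpha(L,m)+m>2.
\end{equation}
If $\mu<1$, take $m=\mu$. If $\mu\ge1$, then $\Lambda_\alpha(L,1)>1$. Indeed,
this number equals $\Lambda_\alpha(L,\mu)$ when $L\le1$, and is at least $2c-1/L$
when $L>1$. By continuity, any $m$ slightly below $1$ then works.

\subsection{Interpolation on roots of unity}

Identify $\R^2$ with $\mathbb C$. For an integer $T\ge2$, let $\theta=2\pi/T$,
$\omega=e^{i\theta}$ and $\zeta=\bar\omega$. Consider the sector
$\Sigma_T=\{se^{i\vartheta}:s\ge0,\ |\vartheta|\le\theta/2\}$. For
$\xi=se^{i\vartheta}\in\Sigma_T$ and $w\in\mathbb C$, define the convex
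polyhedral function
\[
h_{\xi,w}(x)=\max_{0\le j<T}\ip{\xi w\omega^j}{x-w\omega^j}.
\]
At $x=w\omega^k$, the $j$-th term equals
$s|w|^2\big(\cos((k-j)\theta-\vartheta)-\cos\vartheta\big)\le0$, with equality
for $j\equiv k$. Therefore $\xi w\omega^k\in\partial h_{\xi,w}(w\omega^k)$ for
all $k$.

The sequences
\[
x_k=\omega^k,\qquad y_k=\frac{\alpha\omega^k}{1-\beta\zeta},\qquad
q_k=G\omega^k,\qquad G=\frac\alpha{1-\beta\zeta}-\alpha(1-\zeta),
\]
satisfy the first and third lines of \eqref{eq:apgd}. Suppose that there are
$\xi,\xi'\in\Sigma_T$ with
\begin{equation}\label{eq:cycle}
1-\zeta-m+\xi+w=0,\qquad\text{where }w=\frac G{L^{-1}+\xi'}.
\end{equation}
With $^*$ denoting the convex conjugate, set
\[
f=\Big(\frac{|\cdot|^2}{2L}+h_{\xi',w}\Big)^*,\qquad
\phi(x)=h_{\xi,1}(x)-\frac m2|x|^2+\max(|x|-1,0)^2.
\]
Both functions are finite and semi-algebraic. The function $f$ is convex with
$L$-Lipschitz gradient, and $f\ge-h_{\xi',w}(0)$. The function $\phi$ is
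$m$-weakly convex and coercive, and $\prox_\phi$ is single-valued since $m<1$.

We have $q_k=(L^{-1}+\xi')w\omega^k\in\partial f^*(w\omega^k)$, that is,
$\nabla f(q_k)=w\omega^k$. By \eqref{eq:cycle},
\[
x_{k-1}-\nabla f(q_k)-x_k=(\xi-m)x_k\in\partial\phi(x_k).
\]
As $m<1$, this is the second line of \eqref{eq:apgd}. It remains to solve
\eqref{eq:cycle} for some $T$.

\subsection{Choice of the period}

Suppose first that $\frac{\alpha(3-2\alpha)}{2-\alpha}L+m>2$. Take $T=2$, for
which $G=-\frac{\alpha(3-2\alpha)}{2-\alpha}$. Then $\xi=0$ and
$\xi'=\frac{|G|}{2-m}-\frac1L>0$ solve \eqref{eq:cycle}.

Otherwise, with $\bar m=\min(m,L)$, \eqref{eq:viol} gives
\begin{equation}\label{eq:viol2}
2c\bar m-\bar m^2/L+m>2,
\end{equation}
and in particular $m>0$. We let $T\to\infty$. Then
\[
1-\zeta=i\theta+\mathcal O(\theta^2),\qquad G=1-ic\theta+\mathcal O(\theta^2).
\]
If $p,p'$ are real and $|p'|<p/2$, any number
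$p+ip'\theta+\mathcal O(\theta^2)$ lies in $\Sigma_T$ for large $T$.

If $L<m$ and $cL\le1$, take $\xi'=0$ and
\[
\xi=m-(1-\zeta)-LG=(m-L)-i(1-cL)\theta+\mathcal O(\theta^2).
\]
Then \eqref{eq:cycle} holds. Inequality \eqref{eq:viol2} says that
$1-cL<(m-L)/2$, so $\xi\in\Sigma_T$ for large $T$.

In the remaining cases, put $m'=\min(m,1/c)$. We claim that
\[
0\le1-cm'<\frac{m'}2\Big(1-\frac{m'}L\Big).
\]
If $c\bar m>1$, this holds because $m'=1/c<L$. If $c\bar m\le1$, then $m\le L$
and $m'=m$, and the strict inequality is \eqref{eq:viol2}. Take $\xi=m-m'\ge0$
and
\[
\xi'=\frac G{m'-(1-\zeta)}-\frac1L
=\Big(\frac1{m'}-\frac1L\Big)+i\,\frac{1-cm'}{m'^2}\,\theta+\mathcal O(\theta^2).
\]
Then \eqref{eq:cycle} holds, and the claim gives $\xi'\in\Sigma_T$ for large
$T$.\qed

\section{Proof of Theorem~\ref{thm:avg} (Convergence of averaged $\alpha$PGD)}
\label{app:avg}

We absorb $\lambda$ into $f$, and write $L=\lambda L_f$, $r=1-M$ and
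$\beta=1-\alpha$. As before, $d_k=x_k-y_{k-1}$ and $v_k=x_k-x_{k-1}$, so that
$y_k-q_k=\alpha v_k$ for $k\ge1$.

\paragraph{The model.}
Let $f_q=f(q)+\ip{\nabla f(q)}{\cdot-q}$. Define affine minorants $l_k$ of $f$
and centers $w_k$ by $l_0=f_{x_0}$, $w_0=u_0+\nabla f(x_0)$ and
\[
l_k=\beta l_{k-1}+\alpha f_{q_k},\qquad w_k=\beta w_{k-1}+\alpha y_{k-1}.
\]
By induction, $u_k=w_k-\nabla l_k$. Hence $x_k$ minimizes the $r$-strongly convex
function
\[
\Gamma_k=l_k+\phi+\tfrac12\norm{\cdot-w_k}^2\le F+\tfrac12\norm{\cdot-w_k}^2.
\]
Set $\Gamma_k^*=\Gamma_k(x_k)$, $B_k=\Gamma_k-\Gamma_k^*$ and $e_k=y_k-w_k$. Then
$\norm{e_0}=R_0$ and $e_k=\beta e_{k-1}+\alpha d_k$. With
$A_k=f_{q_k}+\phi+\frac12\norm{\cdot-y_{k-1}}^2$, expanding the squares gives
\begin{equation}\label{eq:Gamma}
\Gamma_k=\beta\Gamma_{k-1}+\alpha A_k-\tfrac{\alpha\beta}2\norm{e_{k-1}}^2.
\end{equation}
The descent lemma at $q_k$, the bound $f_{q_k}\le f$ and \eqref{eq:wc1} give
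\[
F(y_k)\le\beta F(y_{k-1})+\alpha A_k(x_k)
-\tfrac\alpha2(1-\beta M)\norm{d_k}^2+\tfrac{\alpha^2L}2\norm{v_k}^2.
\]
Express $\alpha A_k(x_k)$ by \eqref{eq:Gamma}, and use
$\Gamma_{k-1}(x_k)\ge\Gamma_{k-1}^*+\frac r2\norm{v_k}^2$. Since
$\alpha^2L\le\beta r$ by \eqref{eq:avgcond}, the terms in $v_k$ can be dropped:
\begin{equation}\label{eq:est}
F(y_k)-\beta F(y_{k-1})\le\Gamma_k^*-\beta\Gamma_{k-1}^*
+\tfrac{\alpha\beta}2\norm{e_{k-1}}^2-\tfrac\alpha2(1-\beta M)\norm{d_k}^2.
\end{equation}

\paragraph{A decreasing energy.}
Evaluate \eqref{eq:Gamma} at $y_{k-1}$, where $A_k(y_{k-1})\le F(y_{k-1})$, and
add the result to \eqref{eq:est}. As $1-\beta M\ge r$, we get
\[
F(y_k)+B_k(y_{k-1})\le F(y_{k-1})+\beta B_{k-1}(y_{k-1})
-\tfrac{\alpha r}2\norm{d_k}^2.
\]
By convexity $B_k(y_k)\le\beta B_k(y_{k-1})$, and by strong convexity
$B_k(y_{k-1})\ge\frac r2\norm{d_k}^2$. Since $1-\beta^2\ge\alpha$, the energy
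$U_k=F(y_k)+\beta B_k(y_k)$ satisfies
\begin{equation}\label{eq:U}
U_k\le U_{k-1}-\alpha r\norm{d_k}^2.
\end{equation}
Moreover $U_0=F(y_0)$ and $U_k\ge F(y_k)\ge\inf F$. Thus $F(y_k)\le F(y_0)$ and
\begin{equation}\label{eq:sumd}
\sum_{k\ge1}\norm{d_k}^2\le\frac{F(y_0)-\inf F}{\alpha r}.
\end{equation}

\paragraph{The gap of the model.}
Let $H_k=F(y_k)+\frac12\norm{e_k}^2-\Gamma_k^*$. Then $H_0=0$ and
\begin{equation}\label{eq:HB}
\tfrac r2\norm{y_k-x_k}^2\le B_k(y_k)\le H_k.
\end{equation}
From \eqref{eq:est} and $e_k=\beta e_{k-1}+\alpha d_k$,
\begin{align*}
H_k-\beta H_{k-1}
&\le\tfrac12\norm{e_k}^2-\tfrac{\beta^2}2\norm{e_{k-1}}^2
-\tfrac\alpha2(1-\beta M)\norm{d_k}^2\\
&=\alpha\beta\big(\ip{e_{k-1}}{d_k}-\tfrac r2\norm{d_k}^2\big)
\le\tfrac\alpha{2r}\norm{e_{k-1}}^2.
\end{align*}
Also $\norm{e_k}^2\le\beta\norm{e_{k-1}}^2+\alpha\norm{d_k}^2$. Hence
$Z_k=2\norm{e_k}^2+2rH_k$ satisfies
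\begin{equation}\label{eq:Z}
Z_k\le\big(1-\tfrac\alpha2\big)Z_{k-1}+2\alpha\norm{d_k}^2,\qquad Z_0=2R_0^2.
\end{equation}

\paragraph{Proof of (ii).}
Let $p_k=\prox_F(w_k)$. The function $F+\frac12\norm{\cdot-w_k}^2$ is
$r$-strongly convex and at least $\Gamma_k^*$, so
\begin{equation}\label{eq:Hp}
\tfrac r2\norm{y_k-p_k}^2
\le F(y_k)+\tfrac12\norm{e_k}^2-F(p_k)-\tfrac12\norm{p_k-w_k}^2\le H_k.
\end{equation}
The map $\prox_F$ is $1/r$-Lipschitz, being the gradient of the conjugate of the
$r$-strongly convex function $F+\frac12\norm\cdot^2$. With the Cauchy--Schwarz
inequality,
\[
\mathcal G(y_k)^2\le\Big(\norm{y_k-p_k}+\frac{\norm{e_k}}r\Big)^2
\le\frac{(\sqrt{2rH_k}+\norm{e_k})^2}{r^2}\le\frac{3Z_k}{2r^2}.
\]
Unrolling \eqref{eq:Z} gives
\[
\sum_{k=K}^{2K-1}Z_k\le2KR_0^2e^{-\alpha K/2}+4\sum_{k\ge1}\norm{d_k}^2.
\]
Dividing by $K$ and using \eqref{eq:sumd} proves (ii).

\paragraph{Proof of (i), (iii) and (iv).}
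Set $V_k=U_k+\frac r2Z_k\ge\inf F$. By \eqref{eq:U} and \eqref{eq:Z},
\[
V_k-V_{k+1}\ge\tfrac{\alpha r}4Z_k.
\]
By \eqref{eq:HB} and \eqref{eq:Hp}, the quantities $\norm{y_k-x_k}^2$,
$\norm{y_k-p_k}^2$, $\norm{p_k-w_k}^2$, $|F(y_k)-F(p_k)|$ and $|V_k-F(y_k)|$ are
all $\mathcal O(Z_k)$. Furthermore $w_k-p_k\in\partial F(p_k)$, and
\[
\norm{p_{k+1}-p_k}\le\frac{\norm{w_{k+1}-w_k}}r=\frac\alpha r\norm{e_k}.
\]
So \eqref{eq:crit} holds for $(p_k)$ and $(V_k)$. As $Z_k\to0$,
Lemma~\ref{lem:kl} gives (i) and (iii). Under the KL property, it also gives
$\sum_k\sqrt{Z_k}<\infty$ and convergence of $(p_k)$ with finite length. The
distances $\norm{y_k-p_k}$ and $\norm{x_k-y_k}$ are then summable, which proves
(iv).\qed

\end{document}
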